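# Finite-Width Deep Networks Need Polynomially Fewer Weights Than Finite-Depth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known advantages of deep over shallow ReLU networks concern specially structured functions or the worst members of a function class. This paper asks whether there is any function for which depth does not help. We show that every ReLU network of fixed input dimension and fixed depth $L$ with $M$ nonzero weights can be approximated uniformly by a network of finite width, with weights bounded by $1$, that has only $M^{1-4^{-L}}$ nonzero weights, up to polylogarithmic factors. No structure is assumed of the given network. Consequently, whenever networks of depth $L$ with polynomially bounded weights approximate a function or a function class at a finite positive rate, finite-width deep networks approximate it at a strictly larger rate. The proof keeps most of the intermediate values of the given network implicit, as residues of a few very large integers.

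## I. Introduction

Depth is widely regarded as a main source of the expressive power of neural networks, and approximation theory offers three kinds of evidence for this view.

The first kind consists of particular functions that are cheap for deep networks and expensive for shallower ones [2], [3], [4]. For smooth functions, such results appear in [5], [6] and in the theory of Elbrächter, Perekrestenko, Grohs, and Bölcskei [1], on which we build. It is shown in [1, Sec. XI] that finite-depth networks cannot approximate a nonaffine $C^3$-function with polylogarithmic connectivity. Finite-width deep networks can do so for polynomials, sinusoidal functions, and other very smooth functions. This separates the two architectures on those functions, but it does not compare them on a general $C^3$-function.

The second kind concerns worst cases. On Hölder, Sobolev, and Besov balls, very deep networks attain twice the classical rate [7], [8], [9], and they memorize $N$ separated points with about $\sqrt N$ weights [10]. These constructions look up local information in a table. They say nothing about a given member of the class, which finite-depth networks may approximate far better than the worst case. Whether the effect extends to the nonlocal spectral Barron classes is raised as an open problem in [11].

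The third kind concerns simulation. Free-knot splines [12] and wide networks [13] can be reproduced by narrow deep networks with a comparable number of parameters. These results, which are the closest to ours, show that little is lost by trading width for depth.

The purpose of this paper is to show that the trade always yields a gain. Fix the input dimension and the depth $L$. We prove that every network of depth $L$, with $M$ nonzero weights bounded by $B$, is within uniform distance $\varepsilon$ on $[-D,D]^d$ of a network of finite width with at most

$$C\,M^{1-4^{-L}}\big(\log(MBD/\varepsilon)\big)^{C}$$

nonzero weights, all bounded by $1$. To the best of our knowledge, no polynomial saving valid for all networks of an arbitrary fixed depth was known. Table lookup cannot provide one, since already in dimension one the given network may have on the order of $M^{L-1}$ linear pieces. The result separates the two architectures on every function with a finite positive finite-depth rate, although that rate is usually unknown.

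We first turn the given network into a Boolean circuit. Gates with many inputs are few, and we compute them explicitly. The other gates occur only as residues of large integers, so that one arithmetic operation acts on many of them at once. There are two obstacles. A ReLU network can cheaply multiply a large integer by a constant or by a bit, but not by another large integer. It also cannot cheaply shorten an integer by modular reduction. We meet the first obstacle by nesting Horner schemes, and the second by splitting the residues into groups before each nonlinearity.

Several ingredients are borrowed. Bit extraction goes back to [14], its realization by two shifted sawtooth functions appears in [6], [10], and the storage of lists in real numbers follows [15]. Parallel computation through the Chinese remainder theorem is standard in homomorphic encryption [16], [17]. Separating gates by fan-in is familiar from lower bounds for threshold circuits [18]. The median argument in Section V is taken from [8], [9].

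*Outline of the paper.* Section II develops a calculus for finite-width networks. Section III converts finite-depth networks into circuits. Section IV, the core of the paper, evaluates these circuits in fewer steps than they have wires. Section V establishes the compression theorem, and Section VI derives its consequences for approximation rates. Section VII shows which improvements are impossible.

*Notation.* We write $\rho(t)=\max\{0,t\}$, and logarithms are to base $2$. The fractional part of $t$ is $\{t\}$, and $t\bmod\mu$ is taken in $[0,\mu)$. The binary digits of $k\in\mathbb N_0$ are $\beta_i(k)$, so that $k=\sum_i2^i\beta_i(k)$. Constants implied by $O(\cdot)$ are absolute, except in Definition VI.1. The value of $C$ may change between occurrences.

## II. Setup and basic register calculus

We use the notions of network size from [1].

**Definition II.1.** A ReLU network $\Phi\in\mathcal N_{d,1}$ of *depth* $\mathcal L(\Phi)=L$ computes
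$$h_0=x\in\mathbb R^d,\qquad h_\ell=\rho(A_\ell h_{\ell-1}+b_\ell)\quad(1\le\ell<L),\qquad \Phi(x)=A_Lh_{L-1}+b_L\in\mathbb R .$$
Its *connectivity* $\mathcal M(\Phi)$ is the number of nonzero entries of the $A_\ell$ and $b_\ell$. Its *weight magnitude* $\mathcal B(\Phi)$ is the largest absolute value of these entries. Its *width* $\mathcal W(\Phi)$ is the largest layer dimension.

We tacitly delete hidden neurons without a nonzero outgoing weight, so that at most $\mathcal M(\Phi)$ hidden neurons remain. Finite-width networks are most easily described as programs.

**Definition II.2.** A *program* on real registers $t_1,\dots,t_R$ is a finite sequence of instructions of the form $t_i\leftarrow a(t_1,\dots,t_R)$ or $t_i\leftarrow\rho(a(t_1,\dots,t_R))$, with $a$ affine. Its *length* is the number of instructions. Its *magnitude* is the largest absolute value of a coefficient or constant term. Inputs and outputs occupy designated registers.

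Every subroutine below initializes its auxiliary registers, so these can be reused.

**Lemma II.3.** Let a program with $R\ge2$ registers, length $T\ge1$, and magnitude at most $2^\nu$, $\nu\in\mathbb N$, compute a function $\mathbb R^d\to\mathbb R$. This function is realized by a network $\Psi$ with $\mathcal W(\Psi)\le2R$, $\mathcal B(\Psi)\le1$, and $\mathcal M(\Psi)=O(R^2\nu T)$.

*Proof.* Represent each register by the pair $\rho(t_i),\rho(-t_i)$ and spend one layer on each instruction. This gives a network of depth $T+2$. As in [1, Prop. A.3], we now trade magnitude for depth. Multiply $A_\ell$ by $2^{-\nu}$ and $b_\ell$ by $2^{-\nu\ell}$. By homogeneity, the new output $y$ is $2^{-\nu(T+2)}$ times the old one. Form $\rho(y,y,-y,-y)$, append $\nu(T+2)$ layers
$$u\mapsto(u_1+u_2,\ u_1+u_2,\ u_3+u_4,\ u_3+u_4),$$
and output $u_1-u_3$. ∎

A single register can hold a list. For integers $0\le a_i<2^s$, we set
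$$\langle a_1,\dots,a_q\rangle_s:=\sum_{i=1}^qa_i2^{-(s+1)i}\in[0,1/2).$$
Comparisons will be made with $\theta(t):=\rho(2t+1)-\rho(2t)$, which equals $1$ for $t\ge0$ and $0$ for $t\le-1/2$.

**Lemma II.4.** Let $s\in\mathbb N$ and $\mu\in\{1,\dots,2^s\}$. Each of the following maps is computed by a program with $O(1)$ registers, length $O(s)$, and magnitude $2^{O(s)}$:

1. $t\mapsto t\bmod\mu$, for $t\in[0,2^s)$ with $\{t\}\le1/2$;
2. $\langle a_1,\dots,a_q\rangle_s\mapsto(a_1,\langle a_2,\dots,a_q\rangle_s)$.

*Proof.* For $i=s-1,\dots,0$, replace $t$ by $t-2^i\mu\,\theta(t-2^i\mu)$. The argument of $\theta$ never lies in $(-1/2,0)$, and $0\le t<2^i\mu$ holds after step $i$. This proves the first claim. For the second, apply the first with $\mu=1$ to
$$2^{s+1}\langle a_1,\dots,a_q\rangle_s=a_1+\langle a_2,\dots,a_q\rangle_s.\qquad∎$$

We also need the digits of very long integers. The method just used would then require too large a magnitude, so we use sawtooth functions instead.

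**Lemma II.5.** Let $\lambda\in\mathbb N$, $\eta\in(0,1]$, and $w_0,\dots,w_{\lambda-1}\in[0,1]$. There is a program with $O(1)$ registers, length $O(\lambda)$, and magnitude at most $2/\eta$ that computes
$$2^{-\lambda}Y\ \mapsto\ \sum_{i<\lambda}w_i\,\beta_i(\lfloor Y\rfloor)$$
for all $Y\in[0,2^\lambda)$ with $\{Y\}\le1-\eta$.

*Proof.* Let $g_i(Y):=\operatorname{dist}(Y,2^{i+1}\mathbb Z)$. Then $g_\lambda(Y)=Y$ on $[0,2^\lambda]$, and $g_{i-1}=g_i-2\rho(g_i-2^{i-1})$. On $[k,k+1]$, $k\in\mathbb N_0$, the function $g_i$ has slope $1-2\beta_i(k)$. Since $Y$ and $Y+\eta$ both lie in $[\lfloor Y\rfloor,\lfloor Y\rfloor+1]$, we get
$$\beta_i(\lfloor Y\rfloor)=\frac12-\frac{g_i(Y+\eta)-g_i(Y)}{2\eta}.$$
For $i=\lambda-1,\dots,0$, keep $2^{-\lambda}g_i(Y)$ and $2^{-\lambda}g_i(Y+\eta)$ in two registers, and add $2^{-\lambda}w_i\beta_i(\lfloor Y\rfloor)$ to a third. Finally, double the third register $\lambda$ times. ∎

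## III. Finite-depth networks as counting circuits

This section replaces a finite-depth network by a Boolean circuit with nearly the same number of connections. Each layer of the network gives rise to only one circuit layer of large fan-in.

**Definition III.1.** A *counting circuit* of depth $H$ has nodes in layers $0,\dots,H$, each carrying a value $y_v\in\{0,1\}$. Layer $0$ holds the inputs and layer $H$ the outputs. For a set $I$ of nodes, let $\sigma(I):=\sum_{u\in I}y_u$. A node $v$ in layer $j\ge1$ is specified by a set $I_v$ of nodes in layer $j-1$ and by integers $\mu_v\ge1$ and $0\le\tau_v\le\tau'_v\le\mu_v$. Its value is given by
$$y_v=1\iff\tau_v\le(\sigma(I_v)\bmod\mu_v)<\tau_v'.$$
The *fan-in* of $v$ is $|I_v|$, and the number of *wires* is $\sum_v|I_v|$.

For integers $W,\Gamma\ge2$ and $1\le L\le H$, the circuit is of *type* $(W,\Gamma,L)$ if

- it has at most $W$ wires, and $\log W\le\Gamma$;
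- it has at most $\Gamma$ inputs and at most $\Gamma$ outputs;
- $L$ of the layers $1,\dots,H$ are *distinguished*, and in the others every fan-in is at most $\Gamma$.

Such nodes include constants, the identity, NOT, AND, OR, majority, and every binary digit of $\sigma(I_v)$. We will use the classical fact that iterated addition lies in $\mathrm{TC}^0$ [19], [20, Ch. 1]. It states that, for $k\ge2$, the digits of the sum of $k$ integers with $k$ digits each are computed by a circuit of depth $O(1)$ with $k^{O(1)}$ wires, built from NOT, AND, OR, and majority gates. Inserting identity nodes brings this circuit into the form of Definition III.1.

We begin with a quantization estimate in the spirit of [1, Lemma VI.8].

**Lemma III.2.** Let $\mathcal L(\Phi)=L$, $\mathcal M(\Phi)\le M$, and $\mathcal B(\Phi)\le B$, with $M,B\ge1$. Obtain $\tilde\Phi$ by rounding all weights toward zero to multiples of $2^{-r}$. At every $\tilde x\in[0,2]^d$, the pre-activations in layer $\ell$ of $\tilde\Phi$ are bounded by $2(MB)^\ell$. If $\|x-\tilde x\|_\infty\le2^{-r}$, then
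$$|\Phi(x)-\tilde\Phi(\tilde x)|\le(2L+1)(MB)^L2^{-r}.$$

*Proof.* Every neuron has at most $M$ nonzero incoming weights, including its bias. This gives the first claim by induction. The errors $e_\ell$ in layer $\ell$ satisfy $e_0\le2^{-r}$ and
$$e_\ell\le MB\,e_{\ell-1}+M2^{-r}\cdot2(MB)^{\ell-1}.$$
Hence $e_\ell\le(2\ell+1)(MB)^\ell2^{-r}$. ∎

**Proposition III.3.** For $d,L\in\mathbb N$, there is a constant $C$ with the following property. Let $\Phi$ be as in Lemma III.2, let $\varepsilon\in(0,1/2)$, and set $r:=\lceil\log((2L+1)(MB)^L/\varepsilon)\rceil$. There is a counting circuit of depth at most $C$ and type $(\Gamma M,\Gamma,L)$, with $\Gamma\le Cr^C$, whose inputs are the digits of a vector $k\in\{0,\dots,2^{r+1}-1\}^d$. For suitable constants $|\omega_i|\le2^\Gamma$, its outputs $y_i$ satisfy
$$\Big|\Phi(x)-\sum_i\omega_iy_i\Big|\le\varepsilon\qquad\text{whenever }\|x-2^{-r}k\|_\infty\le2^{-r}.$$

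*Proof.* By Lemma III.2 it suffices to compute $\tilde\Phi(2^{-r}k)$ exactly. Set $a:=r(L+2)+1$. A pre-activation in layer $\ell$ equals $2^{-r(\ell+1)}z$, where
$$z=w_0+\sum_uw_un_u,\qquad|z|<2^{a-1}.$$
Here the $w_u$ are fixed integers. The $n_u$ are the components of $k$ if $\ell=1$, and the integers $\rho(z)$ of the preceding layer otherwise.

Suppose that the circuit already holds the digits of the $n_u$. For $0\le h<a$, let $\sigma_h$ be the sum of those digits $\beta_i(n_u)$ for which $\beta_h(2^iw_u\bmod2^a)=1$. Then
$$z\equiv w_0+\sum_{h<a}2^h\sigma_h\pmod{2^a}.$$
One distinguished layer computes the lowest $a$ digits of every $\sigma_h$, for all neurons of layer $\ell$. Each nonzero weight accounts for at most $a^3$ of its wires.

For each neuron, an iterated addition of $a+1$ numbers then gives $z\bmod2^a$. The top digit indicates whether $z<0$, so two more layers give the digits of $\rho(z)$. This takes depth $O(1)$ and $a^{O(1)}$ wires per neuron, and there are at most $M+1$ neurons.

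For the output neuron we stop at the digits $y_i$ of $z\bmod2^a$. The identity $z=\sum_{i<a-1}2^iy_i-2^{a-1}y_{a-1}$ determines the $\omega_i$. Since $\log M\le r$, all conditions on the type hold for a suitable $\Gamma\le Cr^C$. ∎

## IV. Evaluation of counting circuits by short programs

We now show that a program can evaluate a counting circuit without spending an instruction on each wire, or even on each node.

**Theorem IV.1.** For every $H\in\mathbb N$, there is a constant $C$ with the following property. For every counting circuit of depth $H$ and type $(W,\Gamma,L)$, some program with at most $C$ registers, magnitude at most $2^{C\Gamma}$, and length at most
$$C\,\Gamma^C\,W^{1-4^{-L}}$$
maps $\langle\text{inputs}\rangle_1$ to $\langle\text{outputs}\rangle_1$.

The proof is completed at the end of the section. Fix the circuit and set $q_0:=\Gamma$. For $1\le j\le H$, define
$$(\Delta_j,q_j):=\begin{cases}\big(\lceil W^{4^{-\ell}}\rceil,\ 2W^{1-4^{-\ell}}+\Gamma\big),&\text{if $j$ is the $\ell$-th distinguished layer},\\[2pt](\Gamma,\Gamma),&\text{otherwise}.\end{cases}$$

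We call a node *stored* if it is an input, an output, or a node of layer $j$ with fan-in larger than $\Delta_j$. All other nodes are *implicit*. Layer $j$ has at most $q_j$ stored nodes. Let $S_j$ be the list $\langle\cdots\rangle_1$ of their values, in a fixed order.

Next, set $N:=4\Gamma^HW$, which bounds all $\Delta_j$ and $q_j$. Let $s$ be the least positive integer with
$$2^s>8HsN^3.\tag{1}$$
Then $s\le C\Gamma$. The first $2N$ primes are at most $4N^2$, so the interval $(N,4N^2]$ contains at least $N$ primes. We call these primes *admissible*.

Two long integers held in registers cannot be multiplied cheaply. We therefore represent an integer by a subroutine that multiplies by it.

**Definition IV.2.** Let $F$ be a function of the circuit inputs with values in $\{0,\dots,2^\lambda-1\}$. A *$j$-multiplier for $F$ of height $\lambda$* is a program which, given $S_0,\dots,S_{j-1}$ and any $t\in[0,1]$, replaces $t$ by $2^{-\lambda}Ft$ and leaves the $S_i$ unchanged.

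The next lemma packs $m$ sums into one integer. Its essential features are that the length of the multiplier does not depend on $m$, and that the height contains no factor $\Delta_i$.

**Lemma IV.3.** Let $1\le j\le H$, and let $m$ be a positive multiple of $\Delta_1\cdots\Delta_{j-1}$. Let $p_1,\dots,p_m$ be distinct admissible primes, and let $J_1,\dots,J_m$ be sets of at most $\Delta_j$ nodes of layer $j-1$. There is a function $F$ such that, for all circuit inputs,
$$F\equiv\sigma(J_k)\pmod{p_k},\qquad k=1,\dots,m.\tag{2}$$
It has a $j$-multiplier of height $2jms$ with $O(j)$ registers, magnitude $O(1)$, and length at most $T_j$. Here, with an absolute constant $C_0\ge1$,
$$T_1:=C_0q_0,\qquad T_j:=C_0q_{j-1}+4\Delta_j\Delta_{j-1}^2T_{j-1}.\tag{3}$$

*Proof.* We use induction on $j$. Layer $0$ has no implicit nodes, so for $j=1$ everything below that concerns implicit nodes is omitted. Set $\Pi:=p_1\cdots p_m\le2^{ms}$ and $\lambda:=2jms$.

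*Step 1: Stored nodes.* For each stored node $u$ of layer $j-1$, the Chinese remainder theorem gives an integer $E_u\in[0,\Pi)$ whose residue modulo $p_k$ is $1$ if $u\in J_k$ and $0$ otherwise. Modulo $p_k$, the sum $\sum_uE_uy_u$ is the contribution of the stored nodes to $\sigma(J_k)$.

*Step 2: Implicit nodes.* Write $\Delta:=\Delta_{j-1}$. For $1\le i\le\Delta_j$, let $v$ be the $i$-th implicit node of $J_k$ and put $I_{i,k}:=I_v$. Then $|I_{i,k}|\le\Delta<p_k$. Interpolation at $0,\dots,\Delta$ therefore gives a polynomial $Q_{i,k}$ over $\mathbb F_{p_k}$, of degree at most $\Delta$, with
$$Q_{i,k}(\sigma(I_{i,k}))=y_v\quad\text{in }\mathbb F_{p_k}.$$
If $J_k$ has fewer than $i$ implicit nodes, put $I_{i,k}:=\emptyset$ and $Q_{i,k}:=0$.

Partition $\{1,\dots,m\}$ into $\Delta$ groups $G$ of size $m/\Delta$. This size is a multiple of $\Delta_1\cdots\Delta_{j-2}$. For each pair $(i,G)$, the induction hypothesis thus provides a function $F_{i,G}$ with
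$$F_{i,G}\equiv\sigma(I_{i,k})\pmod{p_k},\qquad k\in G,$$
and a $(j-1)$-multiplier for it of height $\lambda':=2(j-1)ms/\Delta$.

Applying the Chinese remainder theorem to each coefficient, choose an integer polynomial $P_{i,G}$ of degree at most $\Delta$, with coefficients in $[0,\Pi)$, such that
$$P_{i,G}\equiv Q_{i,k}\pmod{p_k}\ \text{ for }k\in G,\qquad P_{i,G}\equiv0\pmod{p_k}\ \text{ for }k\notin G.$$
We define
$$F:=\sum_uE_uy_u+\sum_{i=1}^{\Delta_j}\sum_GP_{i,G}(F_{i,G}).\tag{4}$$
Modulo $p_k$, only the group containing $k$ contributes to the double sum. Its terms are the values of the implicit nodes of $J_k$. This proves (2).

*Step 3: Height.* All terms in (4) are nonnegative. The splitting into groups compensates exactly for the degree, since $\Delta\lambda'=2(j-1)ms$. By (1),
$$F<\Pi\,\big(q_{j-1}+\Delta_j\Delta(\Delta+1)2^{\Delta\lambda'}\big)\le2^{ms}\cdot3N^3\cdot2^{2(j-1)ms}\le2^\lambda .$$

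*Step 4: The multiplier.* Set an accumulator $z$ to zero and copy $S_{j-1}$ into an auxiliary register. Remove the bits $y_u$ from this copy one at a time, using Lemma II.4. For each of them, add
$$2^{-\lambda}E_u\,\rho(t+y_u-1)=2^{-\lambda}E_uy_ut$$
to $z$. This takes $O(q_{j-1})$ instructions.

Next, treat the pairs $(i,G)$ in turn. Write $P_{i,G}(X)=\sum_{h=0}^{\Delta}c_hX^h$ and set $\tilde c_h:=c_h2^{h\lambda'-\lambda}$. Then
$$2^{-\lambda}P_{i,G}(F_{i,G})=\sum_h\tilde c_h\,(2^{-\lambda'}F_{i,G})^h,\qquad\tilde c_h\ge0,\qquad\sum_h\tilde c_h\le(\Delta+1)2^{-ms}\le1 .$$
Start with $t'\leftarrow\tilde c_\Delta t$. For $h=\Delta-1,\dots,0$, apply the multiplier for $F_{i,G}$ to $t'$ and then execute $t'\leftarrow t'+\tilde c_ht$. Throughout, $0\le t'\le\sum_h\tilde c_h\le1$, so each call is legitimate. At the end, $t'=2^{-\lambda}P_{i,G}(F_{i,G})\,t$, and we add $t'$ to $z$. After the last pair, execute $t\leftarrow z$.

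There are $\Delta_j\Delta$ pairs, and each takes at most $\Delta(T_{j-1}+1)+2\le4\Delta T_{j-1}$ instructions. This gives (3). The inner multipliers run one after another and share their registers, so only $O(1)$ registers are added. All new coefficients are $O(1)$. ∎

It remains to unpack the sums and to add up the costs.

*Proof of Theorem IV.1.* We compute $S_1,\dots,S_H$ in this order. Suppose that $S_0,\dots,S_{j-1}$ are available.

*Step 1: Packing.* For every stored node $v$ of layer $j$, partition $I_v$ into $\lceil|I_v|/\Delta_j\rceil$ sets of size at most $\Delta_j$. A node of fan-in larger than $\Delta_j$ produces at most $2|I_v|/\Delta_j$ sets. Any other stored node is an output and produces at most one. There are hence at most $q_j$ sets.

List them node by node, and append empty sets until their number $m$ is the least multiple of $\Delta_1\cdots\Delta_{j-1}$ that is at least $q_j$. Since $\Delta_1\cdots\Delta_H\le\Gamma^HW^{1/3}$, we have
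$$m\le4\Gamma^HW^{1-4^{-L}}\le N.\tag{5}$$
We can thus assign distinct admissible primes $p_1,\dots,p_m$ to the sets $J_1,\dots,J_m$. Applying the multiplier of Lemma IV.3 to $t=1$ produces $2^{-\lambda}F$, where $\lambda=2jms$.

*Step 2: Unpacking.* Apply Lemma II.5 with $\eta=1$ and
$$w_i:=\langle\,2^i\bmod p_1,\ \dots,\ 2^i\bmod p_m\,\rangle_s .$$
By linearity, the result is $\langle a_1,\dots,a_m\rangle_s$, where
$$a_k:=\sum_{i<\lambda}\beta_i(F)\,(2^i\bmod p_k)\equiv F\equiv\sigma(J_k)\pmod{p_k}.$$
This is a valid list, because $a_k\le2HNs\cdot4N^2<2^s$ by (1).

Using Lemma II.4, remove the $a_k$ one at a time and reduce them modulo $p_k$. As $0\le\sigma(J_k)\le\Delta_j<p_k$, this recovers $\sigma(J_k)$ exactly. Adding consecutive values gives $\sigma(I_v)$ for one stored node $v$ after another.

Since $\sigma(I_v)\le W$, we may assume that $\mu_v,\tau_v,\tau_v'\le W+1$. Compute $\sigma':=\sigma(I_v)\bmod\mu_v$ and
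$$y_v=\theta(\sigma'-\tau_v)-\theta(\sigma'-\tau'_v).$$
If $v$ is the $i$-th stored node, add $4^{-i}y_v$ to the register for $S_j$.

*Step 3: Cost.* The program has $O(H)$ registers and magnitude $2^{O(s)}$. Layer $j$ takes $T_j+O(Hms)$ instructions, and the second term is of the required size by (5).

For the first term, set $U_j:=\Delta_j^2T_j$ and $U_0:=0$. By (3), $U_j\le4\Delta_j^3(C_0q_{j-1}+U_{j-1})$, and so
$$T_j\le C_0\,4^H\sum_{i=0}^{H-1}q_i\prod_{h=i+1}^H\Delta_h^3 .$$
Fix $i$, and let $\ell$ be the number of distinguished layers among $1,\dots,i$. Then $q_i\le3\Gamma W^{1-4^{-\ell}}$, while
$$\prod_{h>i}\Delta_h^3\le\Gamma^{3H}\,W^{3(4^{-\ell-1}+\dots+4^{-L})}=\Gamma^{3H}\,W^{4^{-\ell}-4^{-L}}.$$
Every summand is therefore at most $3\Gamma^{3H+1}W^{1-4^{-L}}$. ∎

## V. The compression theorem

We can now state the central result.

**Theorem V.1.** For all $d,L\in\mathbb N$, there is a constant $C$ with the following property. Let $M\in\mathbb N$, $B,D\ge1$, and $\varepsilon\in(0,1/2)$. For every $\Phi\in\mathcal N_{d,1}$ with $\mathcal L(\Phi)\le L$, $\mathcal M(\Phi)\le M$, and $\mathcal B(\Phi)\le B$, there is a network $\Psi\in\mathcal N_{d,1}$ satisfying
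$$\|\Phi-\Psi\|_{L^\infty([-D,D]^d)}\le\varepsilon,$$
with $\mathcal W(\Psi)\le C$, $\mathcal B(\Psi)\le1$, and
$$\mathcal M(\Psi)\le C\,M^{1-4^{-L}}\big(\log(MBD/\varepsilon)\big)^C .$$

*Proof.* The exponent increases with $L$, so we may assume $\mathcal L(\Phi)=L$. The network $u\mapsto\Phi(D(2u-\mathbf 1))$ has depth $L$, connectivity at most $2M$, and weight magnitude at most $(d+1)BD$. The inverse change of variables costs $d$ instructions. It therefore suffices to work on $[0,1]^d$.

Take $r$, $\Gamma$, and the circuit from Proposition III.3, and set $\eta:=1/(2d+1)$. For $n=0,\dots,2d$, carry out the following.

1. Apply Lemma II.5 with $\lambda=r+1$ to each of the numbers $Y_i:=2^rx_i+n\eta$, $i=1,\dots,d$. Choose the weights as powers of $1/4$, so that the sum of the results is the list $\langle\cdots\rangle_1$ of all digits of the $\lfloor Y_i\rfloor$.
2. Run the program of Theorem IV.1.
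3. Read the outputs by Lemma II.4, and store $\sum_i\omega_iy_i$ in a register $z_n$.

Call $n$ *good* if $\{Y_i\}\le1-\eta$ for all $i$. In that case Lemma II.5 applies. As $|2^{-r}\lfloor Y_i\rfloor-x_i|\le2^{-r}$, we obtain $|z_n-\Phi(x)|\le\varepsilon$. If $n$ is not good, then $z_n$ is some real number, and the registers holding $x$ and the other results are unaffected.

For fixed $i$, the $2d+1$ numbers $\{2^rx_i+n\eta\}$ are spaced by $\eta$, so at most one of them lies in $(1-\eta,1)$. At least $d+1$ values of $n$ are therefore good. It follows that the median of $z_0,\dots,z_{2d}$ is within $\varepsilon$ of $\Phi(x)$, for every $x\in[0,1]^d$. The median is computed by sorting with $O(d^2)$ pairwise maxima and minima.

The complete program has at most $C$ registers, magnitude at most $2^{C\Gamma}$, and length at most $C\Gamma^CM^{1-4^{-L}}$, where $\Gamma\le C(\log(MBD/\varepsilon))^C$. Lemma II.3 concludes the proof. ∎

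## VI. Improving finite-depth approximation rates

We now apply Theorem V.1 to the approximation of functions and function classes. The following rates are variants of those in [1, Defs. VI.1 and VI.3].

**Definition VI.1.** Let $\Omega\subseteq\mathbb R^d$ be bounded and measurable, let $p\in[1,\infty]$, and let $\mathcal C\subseteq L^p(\Omega)$ be bounded. Consider the condition
$$\sup_{f\in\mathcal C}\ \inf_{\Phi:\ \mathcal M(\Phi)\le M}\|f-\Phi\|_{L^p(\Omega)}=O(M^{-\gamma}),\qquad M\to\infty .$$

- The *depth-$L$ rate* $\gamma_L(\mathcal C)$ is the supremum of the $\gamma\ge0$ for which it holds under the constraints $\mathcal L(\Phi)\le L$ and $\mathcal B(\Phi)\le\pi(M)$, for some polynomial $\pi$.
- The *finite-width rate* $\gamma_{\rm fw}(\mathcal C)$ is the corresponding supremum under the constraints $\mathcal W(\Phi)\le w$ and $\mathcal B(\Phi)\le1$, for some constant $w$.

**Theorem VI.2.** For every such class $\mathcal C$ and every $L\in\mathbb N$,
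$$\gamma_{\rm fw}(\mathcal C)\ \ge\ \frac{\gamma_L(\mathcal C)}{1-4^{-L}} .$$
In particular, $\gamma_{\rm fw}(\mathcal C)>\gamma_L(\mathcal C)$ whenever $0<\gamma_L(\mathcal C)<\infty$. This includes classes consisting of a single function.

*Proof.* Let $0<\gamma<\gamma_L(\mathcal C)$ and $\kappa>1-4^{-L}$. Every $f\in\mathcal C$ is within $CM^{-\gamma}$ of a network of depth at most $L$, connectivity at most $M$, and weight magnitude at most $\pi(M)$. Apply Theorem V.1 with $\varepsilon=M^{-\gamma}/4$ on a cube containing $\Omega$. For large $M$, uniformly in $f$, the resulting network has connectivity at most $M^\kappa$ and error at most $CM^{-\gamma}$. Given a budget of $K$ weights, choose $M=\lfloor K^{1/\kappa}\rfloor$. This shows $\gamma_{\rm fw}(\mathcal C)\ge\gamma/\kappa$. ∎

For $p=2$, the best $M$-weight approximation rate $\gamma^*_{\mathcal N}(\mathcal C)$ of [1] is at least $\gamma_{\rm fw}(\mathcal C)$. If it is finite and positive, it is therefore never attained at a fixed depth with polynomially bounded weights.

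For smooth functions the saving occurs at every sufficiently small error. The next result extends the separation in [1, Sec. XI] to all nonaffine functions with Hölder continuous gradient.

**Theorem VI.3.** Let $f\in C^{1,\alpha}([0,1]^d)$, $\alpha\in(0,1]$, be nonaffine, and let $L,k\in\mathbb N$. There are constants $c,C>0$ with the following property. Let $\varepsilon\in(0,1/2)$, and let $\Phi$ satisfy $\mathcal L(\Phi)\le L$, $\mathcal B(\Phi)\le\varepsilon^{-k}$, and $\|f-\Phi\|_{L^\infty([0,1]^d)}\le\varepsilon$. Then there is a network $\Psi$ with $\mathcal W(\Psi)\le C$, $\mathcal B(\Psi)\le1$, and
$$\|f-\Psi\|_{L^\infty([0,1]^d)}\le\varepsilon+\varepsilon^2,\qquad\mathcal M(\Psi)\le C\varepsilon^{c}\,\mathcal M(\Phi).$$

*Proof.* We may assume $M:=\mathcal M(\Phi)\ge1$. Choose a segment, parametrized by $[0,1]$, on which $f$ restricts to a nonaffine function $\varphi$. Let $\omega>0$ be the oscillation of $\varphi'$ and $K$ its Hölder constant.

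Each hidden layer multiplies the number of linear pieces by at most $M+1$. Hence $\Phi$ has at most $n:=(2M)^L$ pieces on the segment. One closed piece contains points $u,u'$ with $|\varphi'(u)-\varphi'(u')|\ge\omega/n$. At one of them, say $u$, the slope of $\Phi$ on this piece differs from $\varphi'$ by at least $\omega/(2n)$.

Set $h:=(\omega/(4nK))^{1/\alpha}\le|u-u'|$. On the interval of length $h$ from $u$ toward $u'$, the difference of the slopes has constant sign and modulus at least $\omega/(4n)$. Thus $2\varepsilon\ge h\omega/(4n)$, which gives
$$M\ge c'\varepsilon^{-\alpha/((1+\alpha)L)}$$
for some $c'>0$.

Now apply Theorem V.1 with accuracy $\varepsilon^2$. By the last inequality, the logarithm in that theorem is at most $C\log(2M)$. Therefore
$$\mathcal M(\Psi)\le CM^{1-4^{-L}/2}\le C\varepsilon^cM.\qquad∎$$

## VII. Impossibility results for network compression

We finally show that the exponent in Theorem V.1 cannot be lowered below $1/2$, and that weights of high precision are indispensable.

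**Proposition VII.1.** There is a constant $c>0$ with the following property. For every $n\ge2$, there is a family of networks in $\mathcal N_{1,1}$ of depth $2$, connectivity at most $3n$, and weight magnitude at most $2n$ such that the following holds. If each member is within $1/4$ in $L^\infty([0,1])$ of a network $\Psi$ with $\mathcal M(\Psi)\le K$ and $\mathcal B(\Psi)\le1$, then
$$K\ge c\sqrt{n/\log n}.$$
If, in addition, all weights of these networks $\Psi$ are multiples of $2^{-r}$, then $K\ge cn/(r+\log n)$.

*Proof.* Consider the $2^n-1$ nonzero piecewise linear functions that vanish at $0$ and interpolate values in $\{0,1\}$ at $1/n,\dots,1$. They have the form $\sum_{i=0}^{n-1}c_i\rho(x-i/n)$ with $|c_i|\le2n$, and their mutual distances equal $1$.

We may assume $K\le n$. The approximating networks are nonconstant, so they have depth at most $K$, and they have at most $K$ hidden neurons. With weights in $2^{-r}\mathbb Z\cap[-1,1]$, there are at most $2^{O(K(r+\log n))}$ such networks. This proves the second claim.

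For general weights, Lemma III.2 shows that rounding to $r=O(K\log n)$ digits changes each network by at most $1/8$. The rounded networks are still pairwise distinct, so $n=O(K^2\log n)$. ∎

Theorem V.1 thus saves connections, while the number of bits needed to store the network cannot be reduced by a polynomial factor in general. This agrees with the Kolmogorov–Donoho bound in [1, Sec. VI] and with the bit-complexity analysis in [21].

For $L\ge2$, the optimal compression exponent lies between $1/2$ and $1-4^{-L}$. We have not determined it, and we do not know whether it stays away from $1$ as $L\to\infty$. We also leave open whether the polylogarithmic dependence on $B$ can be removed.
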